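# The Memory–Throughput Trade-off of Black-Box Scheduling Policies over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of constrained queues with i.i.d. arrivals, in which each service rate is a nominal rate, set by a control, times a Markov modulated gain. Policies with memory are throughput optimal here while testing one new control per slot, but they store a control for every channel state. We determine the memory, queue counters included, that is needed to guarantee a fraction $\theta$ of the capacity region on every network. Policies know the channel law, but can access the map from controls to rates only by evaluating it.

For every channel law and sufficiently long controls, the memory measured in controls is the value of an explicit linear program, up to a slack $\epsilon$ in $\theta$, a factor $O(\log(1/\epsilon))$ and an additive term for the counters. For $n$ links with independent, identically distributed gains, this value is $2^{n\rho(\theta)+o(n)}$ when $\theta<1$, where $\rho$ is a single-letter rate–distortion function. A policy performing $O(n)$ arithmetic operations per slot attains this exponent. If links are ON with probability $1/2$ and $\theta\ge 1/2$, then $\rho(\theta)$ is one minus the binary entropy of $\theta$.

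## I. Introduction

Networks of constrained queues are the standard model for scheduling in wireless systems and packet switches. The *max scalar* (max weight) policy of Tassiulas and Ephremides [1] is throughput optimal in them, also when the service constraints vary in time [2], [3]. It must, however, solve a combinatorial optimization problem in every slot.

Under static constraints, memory removes this cost. Tassiulas [4] showed that it is enough to store one schedule and to compare it with one random candidate per slot. For time-varying constraints, later work has followed two lines: i) keeping the memory small and accepting a fraction of the capacity region [5], [6]; ii) keeping the whole region and enlarging the memory. Along the second line, Leonardi [7] proved throughput optimality for policies that store one schedule *for each channel state*. With $n$ ON/OFF links, this is a table of $2^n$ entries.

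These results leave open whether such a table is necessary, and what a smaller one can achieve. This paper answers both questions, in the worst case over networks, for policies that treat the network as a black box, as pick-and-compare policies do. One number $N(\theta)$, which depends only on the stationary channel law, governs the memory needed for a fraction $\theta$ of capacity. The single stored schedule of [4] and the full table of [7] are the two ends of the curve $N(\theta)$. For independent, identically distributed links we compute its exponential growth rate exactly.

Section II describes the model, and Section III relates our results to the literature. Section IV gives the stability criterion behind our policies. Section V states the main results and Section VI concludes. Proofs are in the appendices.

## II. Preliminary Definitions and Notations

Vectors are rows, and inequalities between them are componentwise. We write $\langle x,y\rangle$ for the inner product and $x\circ y$ for the componentwise product. The symbol $\log$ denotes the logarithm in base 2.

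**Queues.** There are $n$ queues, also called links, with lengths $X_t\in\mathbb N^n$ and $X_0=0$. The routing matrix $R$ has $R_{ij}=1$ if customers leaving queue $i$ join queue $j$, and $R_{ij}=0$ otherwise. Each row contains at most one 1, and routes have no cycles. The network is *single-hop* if $R=0$.

**Channel.** The gain vector $S_t$ is a stationary, irreducible, aperiodic Markov chain on a set $\mathcal S\subseteq\{0,\dots,g\}^n$, with stationary law $\nu$. Gains of different links may be arbitrarily correlated. We denote by $S$ a vector with law $\nu$, set $m_i=\mathbb E S^{(i)}$, and assume $m_*=\min_i m_i>0$. The mixing time $\tau(\delta)$ is the least $t\ge1$ such that
$$
(1-\delta)\nu(s')\le \Pr\{S_t=s'\mid S_0=s\}\le(1+\delta)\nu(s')\qquad\forall s,s'\in\mathcal S. \tag{1}
$$
Then (1) also holds for all larger $t$.

**Service.** A *control* is a string $a\in\{0,1\}^\ell$. The *rate function* $\sigma:\{0,1\}^\ell\to\{0,\dots,B\}^n$ assigns nominal rates to controls. In slot $t$ the scheduler observes $X_t$ and $S_t$, applies a control $a_t$, and may silence some queues. The offered service $D_t$ equals $\sigma(a_t)\circ S_t$, with the silenced components set to zero. Queues evolve as
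$$
X_{t+1}=X_t+A_t-\min(D_t,X_t)(I-R). \tag{2}
$$
The arrival vectors $A_t\in\{0,\dots,Bg\}^n$ are i.i.d. and independent of the channel. Their mean is $\Lambda$, and the workload is $W=\Lambda(I-R)^{-1}$.

**Policies.** A *black-box policy with $T$ evaluations* is a randomized, time-homogeneous rule. In each slot it reads $X_t$, $S_t$ and its working memory, and evaluates $\sigma$ at no more than $T$ adaptively chosen controls. It then makes its decision and rewrites its working memory. The rule may depend on $n,\ell,B,R$ and on the law of the channel process, but not on $\sigma$. Its internal computation is unrestricted.

### A. Examples

If the links are subject to a contention graph, a control is a set of links. The function $\sigma$ returns the indicator of the set when it is independent, and zero otherwise. More generally, a control may encode powers or beam patterns, and $\sigma$ plays the role of the rate–power function of [3].

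The policies of [4] and [7] can be implemented as black-box policies. They draw a random control, evaluate it, and compare it with a stored one.

### B. Stability and Memory

We call the system *stable* if $\limsup_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E\|X_{t'}\|<\infty$.

The *state* $z_t$ consists of $X_t$ and the working memory at the start of slot $t$, before $S_t$ is revealed. It is written in a prefix-free binary code, chosen together with the policy, and $|z_t|$ is its length. The *mean memory* is
$$
M=\limsup_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E|z_{t'}| .
$$
We count the queue counters because a policy could otherwise hide information in them. They need only polynomially many bits as long as the mean backlog is at most $2^{\mathrm{poly}(n)}$. We do not count the program of the policy, which carries no information about $\sigma$.

### C. Capacity Region

The capacity region $\mathcal C$ is the set of workloads $W\ge0$ such that $W\le\sum_s\nu(s)\,d(s)$ for some vectors $d(s)\in\mathrm{conv}\{\sigma(a)\circ s\}_a$ (see [2], [3]). For $w\ge0$,
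$$
c(w):=\max_{W\in\mathcal C}\langle w,W\rangle=\mathbb E\max_a\langle w,\sigma(a)\circ S\rangle .
$$

Fix the channel and $n,\ell,B,T$, with $T\ge1$. For each black-box policy, take the supremum of $M$ over all networks $(\sigma,R)$ and all arrival laws with $W\in\theta\mathcal C$. We denote by $M^*(\theta)$ the infimum of this quantity over policies.

## III. Previous Work and Paper Contribution

The pick-and-compare principle [4] has been developed for switches [8] and for distributed wireless scheduling [9]. The idea of replacing random candidates by a deterministic tour of all schedules, which we use, appears in [8]. Shah, Tse and Tsitsiklis [10] showed, under a complexity assumption, that low complexity and high throughput cannot in general be combined with low delay. Their result does not restrict policies that tolerate exponential delay.

For fading channels, Eryilmaz, Srikant and Perkins [5] studied reduced-complexity and imperfect schedulers. Lotfinezhad, Liang and Sousa [6] asked how much throughput is lost by limiting memory, and characterized the fraction attained by a particular linear-memory policy. Fractional guarantees are also known for greedy scheduling [11] and for CSMA [12]. Throughput optimality with one stored vector per state, for general potential functions, is Theorem 8 of [7]; see [13] for related randomized policies. These works analyze given classes of policies. We know of no published characterization of the memory that an arbitrary black-box policy needs.

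Our contributions are as follows.

i) Theorems 2 and 3 bound $M^*(\theta)$ above and below by the same linear program, for every channel law. The lower bound is unconditional, and requires $\ell$ and $B$ to exceed explicit thresholds.

ii) Corollary 1 shows that, in this regime, the table of [7] is necessary for throughput optimality, except that proportional states may share an entry.

iii) For independent, identically distributed links, Theorem 4 gives the exact exponent of the linear program. Theorem 5 attains it with linear complexity per slot.

Several tools come from other fields. The objective of our linear program is the exponential of *maximal leakage* [14], whose role in channel simulation was identified in [15]. Its constraint is in the spirit of Blackwell's comparison of experiments [16]. We simulate kernels by rejection sampling, as in [17], and by the lemma of Li and El Gamal [18]. The exponent is a relative of rate–distortion functions with a prescribed output law [19], [20]. The lower bound uses the multi-instance method for algorithms with advice; see, for example, [21].

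## IV. Channel Quantizers and a Stability Criterion

Our policies keep a table indexed by a compressed channel state. For $w\ge0$ and $u\in\mathcal S$, let $a_w(u)$ be the lexicographically first control that maximizes $\langle w,\sigma(a)\circ u\rangle$.

**Definition 1.** A *quantizer with $K$ entries* consists of a random seed $Z$, which determines labels $u_1,\dots,u_K\in\mathcal S$, and a possibly randomized encoder, which maps $(Z,s)$ to an index $J\in\{1,\dots,K\}$. It has *quality* $\alpha$ if, when its input $S\sim\nu$ is independent of $Z$,
$$
\mathbb E\langle w,\sigma(a_w(u_J))\circ S\rangle\ge\alpha\,c(w)\qquad\text{for every }\sigma\text{ and every }w\ge0. \tag{3}
$$

The *table policy* of a quantizer divides time into frames of $F\ge K2^\ell$ slots and idles in frame 0.

1. At the start of frame $k$, it records the pressures $w_k=\big(X_{kF}(I-R)^{\mathsf T}\big)^+$ and draws a fresh seed $Z_k$.
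2. During frame $k$, it runs through all pairs (index, control), one per slot, and keeps the best control seen for each index. At the end of the frame, entry $j$ holds $a_{w_k}(u_j)$.
3. In each slot of frame $k+1$, it encodes $S_t$ with seed $Z_k$, applies the control in the resulting entry, and silences the queues with $w_k^{(i)}=0$.

Thus one table is in use while the next one is being built.

**Theorem 1.** *Let $\theta,\epsilon>0$ with $\theta+\epsilon\le1$. Consider a quantizer with $K$ entries, a seed of $b_0$ bits and quality $\theta+2\epsilon/3$. With $F=\max\{K2^\ell,\tau(\epsilon/3)\}$, its table policy uses at most one evaluation per slot and is stable on every network for every $W\in\theta\mathcal C$. Moreover,*
$$
M\le 2(K\ell+b_0)+O\!\Big(n\log\frac{nFBg}{\epsilon m_*}\Big),
$$
*where the implied constant is absolute.*

For independent links we also need the following known result.

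**Proposition 1** ([18, Theorem 1 and eq. (1)]). *Let $X,Y$ be random variables on finite alphabets. There is a random variable $Z$ on a finite alphabet, independent of $X$, such that $Y$ can be represented as a function of $(X,Z)$ and*
$$
H(Y\mid Z)\le I(X;Y)+\log(I(X;Y)+1)+4 .
$$

## V. Main Results

**Definition 2.** The *size* of a stochastic kernel $P(u\mid s)$ on $\mathcal S$ is
$$
\mathrm{size}(P)=\sum_{u\in\mathcal S}\max_{s\in\mathcal S}P(u\mid s).
$$
The kernel is *$\theta$-feasible* if
$$
\sum_{s\in\mathcal S}\nu(s)P(u\mid s)\,s\;\ge\;\theta\,\nu(u)\,u\qquad\forall u\in\mathcal S. \tag{4}
$$
For $0\le\theta\le1$, $N(\theta)$ is the least size of a $\theta$-feasible kernel.

This is a linear program. The identity kernel is feasible, so $1\le N(\theta)\le|\mathcal S|$.

To interpret (4), imagine that the scheduler is told a fictitious state $u$ and acts as if it were true. On every link, the real gain accumulated over the slots labelled $u$ must be at least $\theta$ times the gain accumulated over the slots whose state really is $u$. Neither $\sigma$ nor the traffic enters this condition.

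**Theorem 2.** *Let $\theta,\epsilon>0$ with $\theta+\epsilon\le1$, and let $K=\lceil N(\theta+\epsilon)\ln(3/\epsilon)\rceil$. There is a black-box policy with one evaluation that is stable on every network for every $W\in\theta\mathcal C$, and whose mean memory satisfies*
$$
M\le 2K\big(\ell+\lceil\log|\mathcal S|\rceil\big)+O\!\Big(n\ell+n\log\frac{nKBg\,\tau(\epsilon/3)}{\epsilon m_*}\Big).
$$

**Theorem 3.** *Let $0<\epsilon\le\theta\le1$. Assume that $B\ge3n/\epsilon$ and*
$$
\ell>\ell_0:=\log\frac{24\,|\mathcal S|^5\,(T+1)\,\tau(\epsilon/3)}{\epsilon}.
$$
*For every black-box policy with $T$ evaluations, there are a single-hop network and an arrival law with $\Lambda\in\theta\mathcal C$ under which*
$$
M\ge(\ell-\ell_0)\big(N(\theta-\epsilon)-1\big)-2 .
$$

When both theorems apply and $\ell\ge2\ell_0$, they give
$$
\tfrac12\,\ell\,\big(N(\theta-\epsilon)-1\big)-2\;\le\;M^*(\theta)\;\le\;4\ell\,\big\lceil N(\theta+\epsilon)\ln(3/\epsilon)\big\rceil+(\text{counters}),
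$$
where the last term is the $O(\cdot)$ term of Theorem 2.

**Remark.** The number of evaluations and the mixing time enter the lower bound only through their logarithms. The bound also holds if the policy knows the arrival law, and if its initial memory is prepared with full knowledge of $\sigma$. In Theorem 2, the program contains an optimal kernel and scans up to $K$ labels per slot. Theorem 5 removes both costs for independent links.

The next result identifies the two ends of the curve. Let $d$ be the number of rays from the origin that contain a nonzero state of $\mathcal S$, and let $\nu_*=\min_s\nu(s)$.

**Proposition 2.** *We have $N(\theta)=1$ if and only if $\theta\le 1/\mathbb E\max_i\big(S^{(i)}/m_i\big)$. For every $\theta\in[0,1]$,*
$$
d-\frac{2(1-\theta)n^2g^4}{\nu_*}\le N(\theta)\le d .
$$

Applying Theorem 3 with $\theta=1-\epsilon$ now gives the following.

**Corollary 1.** *Let $\epsilon=\nu_*/(4n^2g^4)$, $B\ge3n/\epsilon$ and $\ell>\ell_0$. Every black-box policy with $T$ evaluations has mean memory at least $(\ell-\ell_0)(d-2)-2$ on some network with $W\in(1-\epsilon)\mathcal C$.*

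For ON/OFF channels, $d$ is the number of nonzero states. So when $\ell\gg\ell_0$, throughput optimality costs about one stored control per state, as in [7].

Correlation across links matters. If exactly one uniformly chosen link is ON, (4) reads $P(u\mid u)\ge\theta$, and $N(\theta)=\max\{1,\theta n\}$. If all links are ON together with probability $1/n$ and otherwise all OFF, the marginals are the same, but $N(\theta)=1$.

The function $N$ also answers a question in which nothing about the network is hidden.

**Corollary 2.** *Let the states be i.i.d. in time. Suppose that the scheduler knows $\sigma$ and has unlimited memory, but learns about $S_t$ only through one of $K$ messages. The sender may know the whole system and share randomness with the scheduler. Assume $0<\epsilon\le\min\{\theta,1-\theta\}$, $B\ge3n/\epsilon$ and $2^\ell\ge|\mathcal S|$. To stabilize every $W\in\theta\mathcal C$ on every network, $K=\lceil N(\theta+\epsilon)\ln(3/\epsilon)\rceil$ is sufficient and $K\ge N(\theta-\epsilon)$ is necessary.*

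### A. Independent Links

Now let $\nu=\mu^{\otimes n}$, where $\mu$ is a fixed law on $\mathbb N$ with finite support, mean $m>0$ and largest value $g$. We write $N_n$ for the corresponding function $N$. Define
$$
\rho(\theta)=\min\big\{I(\xi;\zeta):\ \xi\sim\mu,\ \ \zeta\sim\mu,\ \ \mathbb E[\xi\mid\zeta]\ge\theta\zeta\big\},\qquad 0\le\theta\le1, \tag{5}
$$
where the minimum is over couplings of two scalar variables.

The constraint in (5) is linear in the pair (coupling, $\theta$), and mutual information is convex and continuous on the compact set of couplings. Hence $\rho$ is convex, nondecreasing and continuous. It vanishes exactly when the independent coupling is feasible, that is, for $\theta\le m/g$. At $\theta=1$, equality of the first and second moments forces $\xi=\zeta$, so $\rho(1)$ is the entropy of $\mu$.

**Theorem 4.** *For $0<\theta<1$, $\ \lim_{n\to\infty}\frac1n\log N_n(\theta)=\rho(\theta)$.*

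**Theorem 5.** *Let $0<\theta<1$ and $r>\rho(\theta)$. Assume that $\ell$, $\log B$ and, for each fixed $\delta$, $\log\tau(\delta)$ are polynomially bounded in $n$. For all large $n$, there is a black-box policy that is stable on every network for every $W\in\theta\mathcal C$, with $M\le2^{nr}$. In each slot it uses at most one evaluation, $O(n)$ arithmetic operations and draws from fixed finite distributions, and $O(1)$ reads, writes and increments of controls.*

**Corollary 3.** *Let $\nu=\mu^{\otimes n}$, $\ell=B=n^2$ and $1\le T\le2^n$, and assume $\log\tau(\delta)=O(n)$ for each fixed $\delta$. Then for $0<\theta<1$,*
$$
M^*(\theta)=2^{\,n\rho(\theta)+o(n)},
$$
*and the linear-complexity policies of Theorem 5 attain this exponent.*

The mixing assumption is mild. If the links follow independent copies of a fixed irreducible aperiodic chain, then $\tau(\delta)=O(\log(n/\delta))$.

For links that are ON with probability $p\in(0,1)$, the constraint in (5) is $\Pr\{\xi=1\mid\zeta=1\}\ge\theta$. With $h_2$ the binary entropy,
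$$
\rho(\theta)=h_2(p)-p\,h_2(\theta)-(1-p)\,h_2\!\Big(\frac{p(1-\theta)}{1-p}\Big),\qquad p\le\theta\le1 .
$$
For $p=1/2$ this is $1-h_2(\theta)$. Guaranteeing 60%, 75% and 90% of capacity then has memory exponent about $0.029$, $0.189$ and $0.531$, against exponent 1 for the full table.

## VI. Conclusions

For black-box scheduling under multiplicative fading, the worst-case memory needed for a given fraction of capacity is governed by a linear program in the channel law. For independent, identically distributed links its exponent is the function (5), and linear complexity per slot suffices to attain it.

The lower bound concerns arbitrary rate functions. Structured classes, such as contention graphs, may need less memory, and we have not determined their exponents. Our backlog bounds are exponential, and the joint trade-off between memory, throughput and delay remains open.

## Appendix A: Proof of the Theorem in Section IV

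**Proof of Theorem 1.** Put $\beta=nBg$. Every component of $D_t$ and of $A_t+D_tR$ lies in $[0,\beta]$, so a queue changes by at most $\beta$ per slot. By (2), $X_{t+1}\le(X_t-D_t)^++A_t+D_tR$. Squaring gives
$$
\|X_{t+1}\|^2-\|X_t\|^2\le2n\beta^2+2\langle X_t,\,A_t-D_t(I-R)\rangle .
$$
Let $Y_k=X_{kF}$ and let $t$ belong to frame $k+1$. Then $\|X_t-Y_k\|_\infty\le2F\beta$. Since queues without positive pressure are silenced, $\langle Y_k,D_t(I-R)\rangle=\langle w_k,D_t\rangle$. Therefore
$$
\|X_{t+1}\|^2-\|X_t\|^2\le6nF\beta^2+2\langle Y_k,A_t\rangle-2\langle w_k,D_t\rangle . \tag{6}
$$

Let $\mathcal F_k$ be the history before slot $kF$. It determines $Y_k$ and $w_k$. Since $\Lambda=W(I-R)$,
$$
\mathbb E[\langle Y_k,A_t\rangle\mid\mathcal F_k]=\langle Y_k(I-R)^{\mathsf T},W\rangle\le\langle w_k,W\rangle\le\theta c(w_k).
$$
Given $\mathcal F_k$, the law of $S_t$ is at least $(1-\epsilon/3)\nu$, by (1). The seed $Z_k$ is independent of $\mathcal F_k$ and of the channel. Hence (3) yields
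$$
\mathbb E[\langle w_k,D_t\rangle\mid\mathcal F_k]\ge(1-\epsilon/3)(\theta+2\epsilon/3)\,c(w_k)\ge(\theta+\epsilon/3)\,c(w_k).
$$
Taking expectations in (6) and summing over $t\ge F$, we find that the upper long-run average of $\mathbb E\,c(w_k)$ is at most $9nF\beta^2/\epsilon$.

Suppose that queue $i$ is nonempty at time $kF$. Its length is the sum of the pressures along its route, so some queue $j$ on that route has $w_k^{(j)}\ge Y_k^{(i)}/n$. Since $X_0=0$, queue $j$ has positive workload. As $W\in\theta\mathcal C$, some control gives it a nominal rate of at least 1. Thus $c(w_k)\ge m_*\|Y_k\|_\infty/n$. The upper long-run averages of $\mathbb E\|Y_k\|_\infty$ and $\mathbb E\|X_t\|_\infty$ are therefore at most
$$
\bar X=\frac{10\,n^2F\beta^2}{\epsilon m_*},
$$
which proves stability.

The state holds two tables, two seeds, the position in the frame and the set of silenced queues, all in fields of fixed length. It also holds $X_t$, the current pressures and the best weight found for the current index. Write each of these $2n+1$ integers $x$ in a prefix-free code of length $O(\log(2+x))$. By Jensen's inequality, they occupy $O(n\log\bar X)$ bits on average. ∎

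## Appendix B: Proofs of the Results in Section V

We use the following observation twice. If $U$ is generated from $S$ by an $\alpha$-feasible kernel, then for all $\sigma$ and all $w\ge0$,
$$
\begin{aligned}
\mathbb E\langle w,\sigma(a_w(U))\circ S\rangle
&=\sum_u\big\langle w\circ\sigma(a_w(u)),\,\mathbb E[S\,\mathbf 1_{U=u}]\big\rangle\\
&\ge\alpha\sum_u\nu(u)\langle w,\sigma(a_w(u))\circ u\rangle=\alpha\,c(w).
\end{aligned}\tag{7}
$$

**Proof of Theorem 2.** Let $P$ be a $(\theta+\epsilon)$-feasible kernel of size $N=N(\theta+\epsilon)$, and put $q(u)=\max_sP(u\mid s)$. The seed is a list $u_1,\dots,u_K$ of independent samples from $q/N$. It takes $K\lceil\log|\mathcal S|\rceil$ bits.

On input $s$, the encoder scans the list and accepts $u_j$ with probability $P(u_j\mid s)/q(u_j)$. It returns the first accepted index, or index 1 if there is none. Each trial produces and accepts a given label $u$ with probability $P(u\mid s)/N$, and so succeeds with probability $1/N$. Hence
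$$
\Pr\{u_J=u\mid S=s\}\ge\big(1-(1-1/N)^K\big)P(u\mid s)\ge(1-\epsilon/3)P(u\mid s).
$$
By (7), the quantizer has quality $(1-\epsilon/3)(\theta+\epsilon)\ge\theta+2\epsilon/3$. Theorem 1 completes the proof. ∎

The lower bound rests on three lemmas. In them, and in the proofs of Theorem 3 and Corollary 2, we write $\theta'=\theta-\epsilon$ and $\delta=\epsilon/3$. The first lemma turns the dual of the linear program into a network.

**Lemma 1.** *Suppose $N(\theta')>1$. There are $C>0$, $w\ge0$ and vectors $\sigma_u\in\mathbb N^n$, $u\in\mathcal S$, with components at most $n/\delta$, such that $f(u,s)=\langle w,\sigma_u\circ s\rangle$ satisfies*
$$
(1-\delta)C\le\mathbb E\max_{u\in\mathcal S}f(u,S)\le C, \tag{8}
$$
$$
\mathbb E\max_{u\in\mathcal L}f(u,S)\le\theta'C+\max\{1,|\mathcal L|\}-N(\theta')\qquad\forall\mathcal L\subseteq\mathcal S. \tag{9}
$$
*A maximum over the empty set is taken to be zero.*

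*Proof.* By linear programming duality, there are multipliers $\varphi(u)\in\mathbb R_+^n$ for the constraints (4) at level $\theta'$ such that every stochastic kernel $P$, with output $U$, satisfies
$$
\mathrm{size}(P)-\mathbb E\langle\varphi(U),S\rangle+\theta'\,\mathbb E\langle\varphi(S),S\rangle\ge N(\theta'). \tag{10}
$$
Let $C=\mathbb E\max_u\langle\varphi(u),S\rangle$, so that $C\ge\mathbb E\langle\varphi(S),S\rangle$. If $C=0$, a constant kernel in (10) would give $N(\theta')\le1$. Hence $C>0$.

For nonempty $\mathcal L$, apply (10) to the deterministic kernel that sends $s$ to a maximizer of $\langle\varphi(u),s\rangle$ over $\mathcal L$. Its size is at most $|\mathcal L|$. This proves (9) with $\langle\varphi(u),s\rangle$ in place of $f(u,s)$. The case $\mathcal L=\emptyset$ follows from the case of a singleton.

Now set $w^{(i)}=\delta C/(nm_i)$ and $\sigma_u^{(i)}=\lfloor\varphi^{(i)}(u)/w^{(i)}\rfloor$. Since $\varphi^{(i)}(u)\,m_i\le\mathbb E\langle\varphi(u),S\rangle\le C$, we have $\sigma_u^{(i)}\le n/\delta$. Moreover,
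$$
\langle\varphi(u),s\rangle-\langle w,s\rangle\le f(u,s)\le\langle\varphi(u),s\rangle,
$$
and $\mathbb E\langle w,S\rangle=\delta C$. Both (8) and (9) follow. ∎

Consider any single-hop network whose nominal rate vectors are the $\sigma_u$ and possibly 0. Let $\Lambda$ be $\theta$ times a point of $\mathcal C$ that attains $c(w)$. By (8),
$$
\langle w,\Lambda\rangle\ge\theta(1-\delta)C. \tag{11}
$$
Let the arrivals be independent across queues, with values in $\{0,Bg\}$ and mean $\Lambda$. This arrival law does not depend on which control produces which $\sigma_u$.

**Lemma 2.** *If this system is stable or has finite mean memory, then*
$$
\limsup_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E\langle w,D_{t'}\rangle\ge\langle w,\Lambda\rangle .
$$

*Proof.* Along some sequence of times tending to infinity, either $\mathbb E\|X_t\|$ or $\mathbb E|z_t|$ is bounded. Only finitely many states have a given length, so in both cases $X_t$ is tight along the sequence. Since $X_t/t$ is bounded, $\mathbb EX_t/t\to0$ along it. The claim follows from $X_t\ge\sum_{t'<t}(A_{t'}-D_{t'})$. ∎

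We now assign the vectors $\sigma_u$ to controls. Read a control as a pair $(u,y)$, where $u$ takes $\lceil\log|\mathcal S|\rceil$ bits and $y$ takes the remaining $k$ bits. Given *keys* $\kappa_u\in\{0,1\}^k$, $u\in\mathcal S$, define
$$
\sigma(u,\kappa_u)=\sigma_u,\qquad \sigma(a)=0\ \text{ for every other control }a .
$$
Evaluating or applying the control $(u,\kappa_u)$ is said to *open* $u$.

Fix a policy and put $\tau=\tau(\delta)$. For a state $z$ and $s,s'\in\mathcal S$, a *run of type* $(z,s,s')$ simulates slots $1,\dots,\tau$ of the system, starting from state $z$. It uses fresh arrivals and coins, and a channel path conditioned on $S_0=s$ and $S_\tau=s'$. One extra evaluation per slot is needed to update the queues, so a run makes at most $(T+1)\tau$ evaluations.

For given keys, let $\mathcal L(z)$ be the set of labels $u$ for which there is a pair $(s,s')$ such that a run of type $(z,s,s')$ opens $u$ with probability at least $\delta/|\mathcal S|$.

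**Lemma 3.** *There is a choice of keys such that $|\mathcal L(z)|\le(|z|+2)/(\ell-\ell_0)$ for every state $z$.*

*Proof.* Choose the keys independently and uniformly, and fix $z$. Consider the experiment that performs $\lceil|\mathcal S|^2/\delta\rceil$ independent runs of type $(z,s,s')$ for each pair $(s,s')$. Given the keys, it misses a particular element of $\mathcal L(z)$ with probability at most $e^{-|\mathcal S|}$. It therefore opens all of $\mathcal L(z)$ with probability at least $1-|\mathcal S|e^{-|\mathcal S|}>1/2$.

The experiment makes at most $Q$ evaluations, where $Q\le6|\mathcal S|^4(T+1)\tau/\epsilon$. Since $2^{-k}\le2|\mathcal S|2^{-\ell}$, we have
$$
2Q\,2^{-k}\le2^{\ell_0-\ell}<1 .
$$
Given the earlier evaluations and which of them opened a label, the key of an unopened label is uniform over its untried values. So each evaluation opens a new label with conditional probability at most $1/(2^k-Q)\le2\cdot2^{-k}$. The probability of opening at least $j$ labels is then at most
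$$
\binom Qj\big(2\cdot2^{-k}\big)^j\le2^{-(\ell-\ell_0)j}.
$$

Combining the two estimates gives $\Pr\{|\mathcal L(z)|\ge j\}\le2\cdot2^{-(\ell-\ell_0)j}$. Take $j=\lceil(|z|+2)/(\ell-\ell_0)\rceil$. The claim then fails for $z$ with probability at most $2^{-|z|-1}$. By Kraft's inequality, these probabilities sum to at most $1/2$. ∎

**Proof of Theorem 3.** We may assume $N(\theta')>1$. Use the network and arrivals above, with the keys of Lemma 3, and assume $M<\infty$.

For $t\ge\tau$, condition on $z_{t-\tau+1}=z$, $S_{t-\tau}=s$ and $S_t=s'$. By the Markov property, slots $t-\tau+1,\dots,t$ form a run of type $(z,s,s')$. It opens a label outside $\mathcal L(z)$ with probability at most $\delta$. A control that opens no label offers no service. So the conditional mean of $\langle w,D_t\rangle$ is at most
$$
\max_{u\in\mathcal L(z)}f(u,s')+\delta\max_{u\in\mathcal S}f(u,s').
$$
Given only $z$ and $s$, the law of $S_t$ is at most $(1+\delta)\nu$. Using (8), (9) and Lemma 3,
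$$
\mathbb E\langle w,D_t\rangle\le(1+\delta)\Big[(\theta'+\delta)C+1+\frac{\mathbb E|z_{t-\tau+1}|+2}{\ell-\ell_0}-N(\theta')\Big].
$$
Average over $t$, and apply Lemma 2 and (11):
$$
\theta\,\frac{1-\delta}{1+\delta}\,C\le(\theta'+\delta)C+1+\frac{M+2}{\ell-\ell_0}-N(\theta').
$$
The left side is at least $(\theta-2\delta)C=(\theta'+\delta)C$. Hence $M+2\ge(\ell-\ell_0)(N(\theta')-1)$. ∎

**Proof of Proposition 2.** A kernel has size 1 exactly when all its rows equal a single law $\pi$. In that case (4) reads $\pi(u)\ge\theta\nu(u)\max_i(u^{(i)}/m_i)$. Such a law exists exactly when the right sides sum to at most 1. This is the first claim.

For the upper bound, send each nonzero state $s$ to a state $u$ on the same ray, with probability proportional to $\nu(u)\|u\|$. If $0\in\mathcal S$, let its row copy any other row. This kernel is 1-feasible and has size $d$.

For the lower bound, let $P$ be $\theta$-feasible. Put $e(u)=u/\|u\|$ and $e(0)=0$. Taking the inner product of (4) with $e(u)$ and summing over $u$ gives
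$$
\mathbb E\big[\|S\|-\langle e(U),S\rangle\big]\le(1-\theta)\,\mathbb E\|S\|\le(1-\theta)g\sqrt n .
$$
The integrand on the left is nonnegative. If $s,u$ are nonzero and not proportional, then $1-\cos\ge\frac12\sin^2$ and integrality give
$$
\|s\|-\langle e(u),s\rangle\ge\frac{\|s\|^2\|u\|^2-\langle s,u\rangle^2}{2\|s\|\,\|u\|^2}\ge\frac1{2g^3n^{3/2}} .
$$
The final bound also holds if $s\ne0$ and $u=0$. So the probability that $S\ne0$ and $U$ is not a positive multiple of $S$ is at most $2(1-\theta)n^2g^4$. Choose one nonzero state $s_j$ on each ray. Then
$$
\mathrm{size}(P)\ge\sum_{j=1}^d\Pr\{U\text{ is a positive multiple of }s_j\mid S=s_j\}\ge d-\frac{2(1-\theta)n^2g^4}{\nu_*}. \qquad∎
$$

**Proof of Corollary 2.** For sufficiency, the sender runs the encoder of Theorem 2 and transmits $J$.

For necessity, assume $N(\theta')>1$ and use the network of Lemma 1, without keys. Given the past and all the randomness available to the scheduler, the $K$ messages correspond to a list of at most $K$ controls that is independent of $S_t$. By (9), $\mathbb E\langle w,D_t\rangle\le\theta'C+K-N(\theta')$. By Lemma 2 and (11), stability requires the right side to be at least $\theta(1-\delta)C\ge\theta'C$. ∎

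**Proof of Theorem 4.**

*Upper bound.* Let $r>\rho(\theta)$, and choose $\alpha\in(\theta,1)$ with $\rho(\alpha)<r$. Apply a coupling that attains $\rho(\alpha)$ independently on each link, with $\xi$ as input and $\zeta$ as output. The resulting kernel $P$ has $U\sim\nu$ and $\mathbb E[S\mid U]\ge\alpha U$, so it is $\alpha$-feasible.

Let $P_1(u\mid s)=P(u\mid s)$ if $P(u\mid s)\le2^{nr}\nu(u)$, and $P_1(u\mid s)=0$ otherwise. Put
$$
\Delta(u)=\sum_s\nu(s)\big(P(u\mid s)-P_1(u\mid s)\big),\qquad\eta_n=\sum_u\Delta(u).
$$
The variable $\log(P(U\mid S)/\nu(U))$ is a sum of $n$ i.i.d. terms with mean $\rho(\alpha)<r$. Hence $\eta_n\to0$. Define
$$
P_2(u\mid s)=\frac{P_1(u\mid s)+(g/m)\Delta(u)}{1+g\eta_n/m}.
$$
Truncation lowers each component of the left side of (4) by at most $g\Delta(u)$, and the added term raises it by exactly that amount. So $P_2$ satisfies (4) at level $\alpha/(1+g\eta_n/m)$, which exceeds $\theta$ for large $n$. Its rows sum to at most 1. Sending the missing mass to a fixed label gives
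$$
N_n(\theta)\le2^{nr}+g\eta_n/m+1 .
$$

*Lower bound.* Since $N_n\ge1$, we may assume $\rho(\theta)>0$. Let $0<r<\rho(\theta)$, and let $\mathcal K$ be the set of couplings of $\mu$ with itself that have $I(\xi;\zeta)\le r$. Consider the image of $\mathcal K$ under the linear map that sends a coupling to the vector
$$
\big(\mathbb E[(\xi-\theta\zeta)\mathbf 1_{\zeta=x}]\big)_{x\in\mathrm{supp}\,\mu}.
$$
This image is compact and convex, and by (5) it is disjoint from the nonnegative orthant. Strict separation gives a function $\psi\ge0$ such that
$$
\mathbb E[\psi(\zeta)\xi]<\theta\Psi\quad\text{on }\mathcal K,\qquad\text{where }\Psi=\sum_x\mu(x)\psi(x)x. \tag{12}
$$

Suppose that $N_n(\theta)+1\le2^{nr}$ for infinitely many $n$, and let $U$ be the output of an optimal kernel. Call $u\in\mathcal S$ *typical* if its empirical distribution is within $n^{-1/3}$ of $\mu$ in the maximum norm. Then $S$ is typical with probability tending to 1. Let $V=U$ when $U$ is typical, and let $V$ be a fixed typical vector otherwise.

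The kernel $P_V$ from $S$ to $V$ has size at most $N_n(\theta)+1$. Let $\pi(v)$ be the law proportional to $\max_sP_V(v\mid s)$. Then
$$
I(S;V)\le\mathbb E\log\frac{P_V(V\mid S)}{\pi(V)}\le\log\mathrm{size}(P_V)\le nr .
$$
Apply $\psi$ componentwise, take the inner product of (4) with $\psi(u)$, and sum over typical $u$:
$$
\mathbb E\langle\psi(V),S\rangle\ge\theta\,\mathbb E\big[\langle\psi(S),S\rangle\,\mathbf 1_{S\text{ typical}}\big]=n(\theta\Psi-o(1)).
$$

Let $\iota$ be an independent uniform index, and put $(\xi_n,\zeta_n)=(S^{(\iota)},V^{(\iota)})$. Then $\xi_n\sim\mu$, the law of $\zeta_n$ tends to $\mu$, and $\mathbb E[\psi(\zeta_n)\xi_n]\ge\theta\Psi-o(1)$. Since $\xi_n$ is independent of $\iota$ and the components of $S$ are independent,
$$
I(\xi_n;\zeta_n)\le\frac1n\sum_iI(S^{(i)};V^{(i)})\le\frac1nI(S;V)\le r .
$$
Any limit point of the laws of $(\xi_n,\zeta_n)$ lies in $\mathcal K$ and contradicts (12). Thus $N_n(\theta)>2^{nr}-1$ for all large $n$. ∎

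**Proof of Theorem 5.** Choose $\epsilon>0$ such that $\alpha=\theta+\epsilon<1$ and $\rho(\alpha)<r$. Then choose constants $b\in\mathbb N$ and $r_1$ such that
$$
\frac{b\rho(\alpha)+\log(b\rho(\alpha)+1)+5}{b}<r_1<r .
$$
Apply Proposition 1 to $b$ independent copies of a coupling that attains $\rho(\alpha)$. This gives a finite-valued block seed, and a map from (input block, seed) to an output block. For each value of the seed, fix a Huffman code for the output block. Averaged over the seed, the codeword length is at most $b\rho(\alpha)+\log(b\rho(\alpha)+1)+5<br_1$. None of these objects depends on $n$.

Split the links into $\lfloor n/b\rfloor$ blocks with independent seeds, which together form $Z$. On the fewer than $b$ remaining links, let the output equal the input, written with $O(1)$ bits. Call the whole output $U$. The pairs $(S^{(i)},U^{(i)})$ are independent, $U\sim\nu$, and $\mathbb E[S\mid U]\ge\alpha U$. Hence (7) applies.

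Let $L=\lfloor nr_1\rfloor$ and $K=2^L$, and identify indices with strings of $L$ bits. The encoder concatenates the codewords and pads the result with zeros. If the concatenation is longer than $L$, it returns the zero string. The label of an index is obtained by parsing it with the codes selected by $Z$, and is a fixed state if parsing fails. Thus $u_J=U$ unless there is an overflow. By the law of large numbers, the overflow probability $\eta_n$ tends to 0.

For every control $a$ and state $s$,
$$
\langle w,\sigma(a)\circ s\rangle\le g\langle w,\sigma(a)\rangle\le(g/m)\,c(w).
$$
Together with (7), this shows that the quantizer has quality $\alpha-g\eta_n/m$, which is at least $\theta+2\epsilon/3$ for large $n$. Theorem 1 gives stability and
$$
M\le2^{L+1}\ell+\mathrm{poly}(n)\le2^{nr}.
$$

Drawing a seed, encoding a state and parsing an index each take $O(n)$ operations on tables of constant size. Each step of table construction uses one increment of a control, one evaluation, one inner product and at most one write. Each scheduling decision uses one read. ∎

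**Proof of Corollary 3.** The upper bound is Theorem 5. For the lower bound, fix $\epsilon\in(0,\theta)$. Here $\ell_0=O(n)$, so for large $n$ Theorem 3 applies with $\ell-\ell_0\ge1$. Together with Theorem 4 and the trivial bound $M\ge1$, it gives
$$
\liminf_{n\to\infty}\tfrac1n\log M^*(\theta)\ge\rho(\theta-\epsilon).
$$
Let $\epsilon\to0$ and use the continuity of $\rho$. ∎
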